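\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dfn}[1]{\emph{\bfseries #1}}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\Facts}{\mathit{Facts}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\sm}{\setminus}

\title{The Depth of Common Knowledge\\ in Interaction Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt, Witzel and Zvesper proved that when players forward facts along a hypergraph, a group of $g\ge2$ players has common knowledge of a positive formula only if one of its facts was sent to the entire group. We show that mutual knowledge of depth $3g-2$ already forces such a message. More generally, in their model common knowledge of any formula with at most $f$ facts, negation allowed, is equivalent to mutual knowledge of depth $2g-2+\min(f,g)$, whatever the hypergraph. For all $g\ge 2$ and $f\ge1$ this depth is needed on some hypergraph that has players outside the group. We also determine which words of knowledge operators express common knowledge on all hypergraphs. The worst-case depth drops to $g$ without forwarding and, for $g\ge4$, to $g+1$ when the hypergraph is unknown.
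\end{abstract}

\section{Introduction}

In the framework of \citet{AWZ}, henceforth AWZ, the players are the vertices of a hypergraph. A player can broadcast a fact to any hyperarc that contains him. Under \dfn{telling} he may broadcast only his own facts, and under \dfn{forwarding} also those he has received. AWZ show that in both cases a group $G$ of at least two players can have common knowledge of a positive (negation-free) formula only if some fact of the formula was broadcast to all of $G$ at once (their Theorems 3.9 and 4.3). For telling they also reduce common knowledge of a positive formula to one finite string of knowledge operators (their Theorem 3.8), and they observe that this reduction fails for forwarding.

We ask how many levels of mutual knowledge a group can reach under forwarding without having common knowledge. One might expect the answer to grow with the length of the routes along which facts travel.

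For example, let $G=\{i,j\}$, and let a fact $p$ be passed along further players $a_0,a_1,\dots,a_n$. The $l$-th message is sent by $a_{l-1}$, to the hyperarc $\{a_{l-1},a_l,i\}$ if $l$ is odd and to $\{a_{l-1},a_l,j\}$ if $l$ is even. To refute iterated knowledge of $p$ we must reach a state where $p$ is false, by steps each of which goes unnoticed by $i$ or by $j$. If we only delete messages, this takes $n$ steps, since each message depends on its predecessor. Yet three steps suffice. Player $j$ considers it possible that all odd messages after the first were sent by $i$. In that state, $i$ considers it possible that there were no even messages. In the resulting state, $j$ considers it possible that $p$ is false. So $K_jK_iK_j\,p$ fails for every $n$.

We show that such shortcuts always exist. Let $g=|G|\ge2$, and write $E_G^k$ for mutual knowledge of depth $k$. Our main result is that under forwarding, on every hypergraph and for every formula $\varphi$ with at most $f$ facts,
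\[
 C_G\varphi \ \text{ is equivalent to }\ E_G^{D(g,f)}\varphi,
 \qquad\text{where } D(g,f):=2g-2+\min(f,g).
\]
Both formulas say that $\varphi$ holds in all states with the same messages to the entire group (Theorems \ref{thm:main} and \ref{thm:depth}). Hence the impossibility theorem of AWZ remains true when common knowledge is weakened to mutual knowledge of depth $D(g,f)\le 3g-2$ (Corollary \ref{cor:imposs}). With one level less it is false on some hypergraph (Theorem \ref{thm:sharp}).

Section \ref{sec:prelim} recalls the framework. Section \ref{sec:telling} treats telling, where a short argument extends the reduction of AWZ to formulas with negation. Section \ref{sec:forwarding} contains the results on forwarding, including a smaller bound for groups of at least four players when the hypergraph is unknown. Section \ref{sec:related} compares the results with earlier work, and Section \ref{sec:ext} lists some remaining questions.

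\section{Preliminaries}\label{sec:prelim}

We present the model of AWZ in a notation that treats facts and messages alike. There is a finite set $N$ of players and a finite set of \dfn{facts}. Each fact $p$ has one \dfn{owner} $o(p)\in N$. A \dfn{hypergraph} $H$ is a set of non-empty subsets of $N$, called \dfn{hyperarcs}. These data form an \dfn{interaction structure}. A \dfn{message} is a triple $(j,A,p)$ with $j\in A\in H$ and $p$ a fact; its \dfn{sender} is $j$.

An \dfn{event} is a fact or a message. The \dfn{audience} of the fact $p$ is $\{o(p)\}$, and that of the message $(j,A,p)$ is $A$. A player \dfn{sees} an event if he belongs to its audience. The \dfn{$p$-events} are $p$ and the messages $(\cdot,\cdot,p)$. For a set $s$ of events, $s^p$ is the set of its $p$-events.

The set $I_p(s)$ of players \dfn{informed} of $p$ in $s$ is the least set $I$ such that
\begin{itemize}
\item if $p\in s$, then $o(p)\in I$;
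\item if $(j,A,p)\in s$ and $j\in I$, then $A\subseteq I$.
\end{itemize}
We call $s$ a \dfn{state} if $j\in I_p(s)$ for every $(j,A,p)\in s$. A \dfn{$p$-state} is a state consisting of $p$-events. Every non-empty $p$-state contains $p$. This defines the states for forwarding. For telling we require in addition that each message about $p$ has sender $o(p)$.

An \dfn{explanation} of a message $m$ about $p$ in $s$ is a sequence of messages about $p$ in $s$, with distinct senders, that starts with a message sent by $o(p)$, ends with $m$, and in which each later sender sees the preceding message. When $p\in s$, the sender of $m\in s$ is informed iff $m$ has an explanation. (A repeated sender can be eliminated by shortening the sequence.) Thus our states are exactly the sets $V\cup M$, where $(V,M)$ is an $H$-compliant state in the sense of AWZ.

For states $s,t$ we write $s\sim_i t$ if $i$ sees the same events in both. For a word $w=i_1\dots i_k$ over $N$ we write $s\sim_w t$ if there is a \dfn{path} of states
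\[
 s=r_0\sim_{i_1}r_1\sim_{i_2}\dots\sim_{i_k}r_k=t .
\]
For a non-empty $G\subseteq N$, the relation $\sim_G$ is the union of all $\sim_w$ with $w\in G^*$. The set of letters of $w$ is $\Set(w)$, and its reversal is $w^R$. Subsequences of a word need not be contiguous.

The language $\Lang$ is given by
\[
 \varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid C_G\varphi ,
\]
and $\Lang^+$ consists of the formulas without negation. We put $s\vDash_H p$ iff $p\in s$, read the connectives as usual, and put
\[
 s\vDash_H C_G\varphi\quad\text{iff}\quad t\vDash_H\varphi\text{ for all states $t$ with }s\sim_G t .
\]
We abbreviate $C_{\{i\}}$ to $K_i$, the string $K_{i_1}\dots K_{i_k}$ to $K_{i_1\dots i_k}$, and $\bigwedge_{w\in G^k}K_w\varphi$ to $E_G^k\varphi$. So $C_G\varphi$ implies $E_G^k\varphi$ for every $k$. By $\Facts(\cdot)$ we denote the set of facts occurring in a formula or in a set of messages. In this semantics $H$ is commonly known. Following AWZ, an \dfn{unknown} hypergraph is modelled by the \dfn{complete} one, which consists of all non-empty subsets of $N$.

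The following observations hold for both telling and forwarding. They allow us to deal with one fact at a time.

\begin{fact}\label{fact:basic}
Let $s,t$ be states and $w$ a word.
\begin{enumerate}[(i)]
\item $s\sim_w t$ iff $t\sim_{w^R}s$. If $s\sim_{w'}t$ for a subsequence $w'$ of $w$, then $s\sim_w t$.
\item $s\sim_w t$ iff $s^p\sim_w t^p$ for all facts $p$.
\item If $s^p=t^p$ for all $p\in\Facts(\varphi)$, then $s\vDash_H\varphi$ iff $t\vDash_H\varphi$.
\end{enumerate}
\end{fact}
\begin{proof}
(i) Each $\sim_i$ is symmetric and reflexive.

(ii) A set $r$ of events is a state iff each $r^p$ is one. So a path restricts to a path of $p$-states for each $p$, and the union of such paths, one for each $p$, is a path.

(iii) We use induction on $\varphi$; only $\varphi=C_G\psi$ needs an argument. Let $s\vDash_H C_G\psi$ and $t\sim_G t'$. Let $s'$ agree with $t'$ on the $p$-events for $p\in\Facts(\psi)$, and with $s$ on all other events. By (ii) we have $s\sim_G s'$, so $s'\vDash_H\psi$. By the induction hypothesis $t'\vDash_H\psi$. The converse is symmetric.
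\end{proof}

From now on, $G$ is a group of $g\ge2$ players. (Formulas may still mention arbitrary groups.) An event is \dfn{public} if all members of $G$ see it, and $s[G]$ is the set of public events of $s$. As $g\ge 2$, these are messages. No step $\sim_i$ with $i\in G$ adds or removes a public event, so
\begin{equation}\label{eq:inv}
 s\sim_G t\quad\text{implies}\quad s[G]=t[G]. \tag{$*$}
\end{equation}
Our task is to prove the converse using paths that are as short as possible.

\section{Telling}\label{sec:telling}

In this section only owners send messages. For positive formulas, the second assertion below is due to AWZ.

\begin{theorem}\label{thm:telling}
Assume telling, and let $\Set(w)=G$. If $s[G]=t[G]$, then $s\sim_w t$. Consequently, for all $\varphi\in\Lang$ and all states $s$,
\[
 s\vDash_H C_G\varphi\quad\text{iff}\quad s\vDash_H K_w\varphi .
\]
\end{theorem}
\begin{proof}
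By Fact \ref{fact:basic}(ii) we may assume that $s$ and $t$ are $p$-states. To each message in their symmetric difference assign a position of $w$ whose letter does not see it. That letter differs from $o(p)$. If $p\in s\sm t$, assign to $p$ the last position whose letter differs from $o(p)$. If $p\in t\sm s$, assign to it the first such position. Now go through $w$, adding or removing each event at its position.

No step is noticed by its letter. It remains to see that $p$ is present whenever a message is. This is clear if $p\in s\cap t$ or $s=t=\emptyset$. If $p\in s\sm t$, then $t=\emptyset$, and $p$ is removed no earlier than any message. The case $p\in t\sm s$ is symmetric. So $s\sim_w t$. By \eqref{eq:inv}, the relations $\sim_w$ and $\sim_G$ coincide.
\end{proof}

Thus depth $g$ suffices for telling. A smaller depth does not.

\begin{example}\label{ex:telling}
Let $N=G\cup\{o\}$, where $o\notin G$ owns $p$, and let $H$ contain $N\sm\{z\}$ for each $z\in G$. Let $s$ consist of $p$ and the messages $(o,N\sm\{z\},p)$ for $z\in G$. A word of length $g-1$ omits some $z$, so the corresponding message survives along every path for that word. Hence $s\vDash_H E_G^{g-1}p$. But $s[G]=\emptyset$, so $s\sim_G\emptyset$ and $s\nvDash_H C_Gp$.
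\end{example}

\section{Forwarding}\label{sec:forwarding}

We now allow forwarding. Events can no longer be added and removed independently, because each sender has to remain informed. We get around this by letting one member $x$ of $G$, informed as early as possible, temporarily act as the sender on all non-public hyperarcs that contain him. Everything that $x$ does not see can then be exchanged in a single step.

Let $B$ be a non-empty proper subset of $G$. We call $w\in G^*$ \dfn{$B$-suitable} if it has a subsequence $u\,x\,v$, where $x\in B$, each of the words $u$ and $v$ contains all letters of $G\sm\{x\}$, and the last letter of $v$ is not in $B$. We call this occurrence of $x$ the \dfn{pivot}.

\begin{lemma}\label{lem:pivot}
Let $s,t$ be $p$-states with $s[G]=t[G]$, and suppose that some member of $G$ sees some event of $s$. Then there is a non-empty proper subset $B$ of $G$ such that $s\sim_w t$ for every $B$-suitable word $w$.
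\end{lemma}
\begin{proof}
We first choose an event $e$ through which $p$ enters $G$, and a state $c\subseteq s$ containing it. If $o(p)\in G$, let $e=p$ and $c=\{p\}$. Otherwise take an explanation of a message of $s$ seen by a member of $G$. Let $e$ be the first message in it that is seen by a member of $G$, and let $c$ consist of $p$ and the messages of the explanation up to and including $e$. In both cases the audience of $e$ is included in $I_p(c)$, and no member of $G$ sees an event of $c\sm\{e\}$.

If $e$ is not public, let $B$ be the set of members of $G$ who see $e$. If $e$ is public, let $B$ be any singleton in $G$. In either case
\begin{equation}\label{eq:B}
 B\subseteq I_p(c),\quad\text{and no member of $G\sm B$ sees an event of $c\sm s[G]$.}
\end{equation}

By Fact \ref{fact:basic}(i) it is enough to consider $w=u\,x\,v=i_1\dots i_k$ as in the definition of suitability. Let $h$ be the position of the pivot, and put
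\[
 \mathcal A:=\{A\subseteq N\mid x\in A,\ G\not\subseteq A\}.
\]
Each $A\in\mathcal A$ misses a letter of $G\sm\{x\}$. So we can choose positions $\alpha(A)<h<\beta(A)$ whose letters are not in $A$. For $A\in\mathcal A\cap H$ we call $(x,A,p)$ the \dfn{relay} for $A$. For $0\le\tau\le k$, let $r_\tau$ be the union of the following parts:
\begin{enumerate}[(a)]
\item the set $s[G]=t[G]$;
\item the set $c$, if $\tau<k$;
\item the events of $s$ not seen by $x$, if $\tau<h$, and the events of $t$ not seen by $x$, if $\tau\ge h$;
\item for each $A\in\mathcal A$:
 \begin{itemize}
 \item the events of $s$ with audience $A$, if $\tau<\alpha(A)$;
 \item the relay for $A$, if $\alpha(A)\le\tau<\beta(A)$ and $A\in H$;
 \item the events of $t$ with audience $A$, if $\tau\ge\beta(A)$.
 \end{itemize}
\end{enumerate}
Every event is public, or is not seen by $x$, or has its audience in $\mathcal A$. Since $c\subseteq s$, it follows that $r_0=s$ and $r_k=t$.

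\medskip\noindent
\emph{Player $i_\tau$ sees the same events in $r_{\tau-1}$ and $r_\tau$.}
The union of (a) and (b) changes only at position $k$, where it loses $c\sm s[G]$. As $i_k\notin B$, this goes unseen by \eqref{eq:B}. Part (c) changes only at position $h$, whose letter is $x$. Part (d) for $A$ consists of events with audience $A$, and changes only at $\alpha(A)$ and $\beta(A)$, whose letters are not in $A$.

\medskip\noindent
\emph{Each $r_\tau$ is a state.}
Let $0<\tau<k$ and $I:=I_p(r_\tau)$. Since $c\subseteq r_\tau$, the set $I$ contains $o(p)$, the player $x$, and all senders in $c$. Hence $I$ includes the audience of every relay in $r_\tau$. There are two cases.

\medskip\noindent
\emph{Case 1.} $\tau<h$.

A message of $s$ that is missing from $r_\tau$ has an audience $A\in\mathcal A\cap H$ with $\alpha(A)\le\tau<h<\beta(A)$. So the relay for $A$ is in $r_\tau$, and $A\subseteq I$. Thus $I$ satisfies both closure conditions that define $I_p(s)$, and $I_p(s)\subseteq I$. Every message of $r_\tau$ is a relay or belongs to the state $s$, so its sender is in $I$.

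\medskip\noindent
\emph{Case 2.} $\tau\ge h$.

A message of $t$ that is missing from $r_\tau$ has an audience $A\in\mathcal A\cap H$ with $\alpha(A)<h\le\tau<\beta(A)$. As in Case 1 we get $A\subseteq I$, and so $I_p(t)\subseteq I$. Every message of $r_\tau$ is a relay or belongs to $c$ or to the state $t$, so its sender is in $I$.
\end{proof}

The set $B$ depends on the fact, whereas one word has to serve all facts. Call $w\in G^*$ \dfn{thorough} if it has $zyx$ as a subsequence for all $x,y,z\in G$ with $z\ne y$ and $y\ne x$. (The case $z=x$ is included.)

\begin{lemma}\label{lem:thorough}
There is a thorough word of length $3g-2$. If $w$ is thorough, then $w$ and $w^R$ are $B$-suitable for every non-empty proper subset $B$ of $G$.
\end{lemma}
\begin{proof}
Number the members of $G$ from $1$ to $g$ and take the word
\[
 1,2,\dots,g,\ g-1,\dots,1,\ 2,\dots,g .
\]
Each of the intervals of positions $[1,g]$, $[g,2g-1]$ and $[2g-1,3g-2]$ contains every letter. Choose $z$, $y$ and $x$ from them in turn. The chosen positions strictly increase because $z\ne y\ne x$.

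The reversal of a thorough word is thorough, so for the second claim it suffices to consider $w$. Let $h_1$ be least such that the positions $[1,h_1]$ contain all of $G$, and let $h_2$ be least such that $[h_1,h_2]$ contains all of $G$. The letter $z$ at $h_1$ occurs there for the first time, so $h_2$ exists by thoroughness. The letter $y$ at $h_2$ occurs there for the first time after $h_1$. So, again by thoroughness, every letter occurs at some position $\ge h_2$.

Take as the pivot the first occurrence in $[h_1,h_2]$ of a member $x$ of $B$. All other letters occur before it. The letters of $B\sm\{x\}$ occur after it at positions $\le h_2$. The letters of $G\sm B$ occur at positions $\ge h_2$, hence after the pivot and after those occurrences of $B\sm\{x\}$. Together they form the required word $v$.
\end{proof}

We can now describe common knowledge of arbitrary formulas.

\begin{theorem}\label{thm:main}
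Let $w\in G^*$ be thorough. For every hypergraph $H$ and all states $s,t$,
\[
 s\sim_G t\quad\text{iff}\quad s[G]=t[G]\quad\text{iff}\quad s\sim_w t .
\]
Consequently, for every $\varphi\in\Lang$ the following are equivalent:
\begin{enumerate}[(i)]
\item $s\vDash_H C_G\varphi$;
\item $t\vDash_H\varphi$ for every state $t$ with $t[G]=s[G]$;
\item $s\vDash_H K_w\varphi$.
\end{enumerate}
\end{theorem}
\begin{proof}
In view of \eqref{eq:inv} we only need to show that $s[G]=t[G]$ implies $s\sim_w t$. Fix a fact $p$. If a member of $G$ sees an event of $s^p$, then $s^p\sim_w t^p$ by Lemmas \ref{lem:pivot} and \ref{lem:thorough}. If a member of $G$ sees an event of $t^p$, the same lemmas give $t^p\sim_{w^R}s^p$, that is, $s^p\sim_w t^p$. Otherwise $s^p\sim_i t^p$ for every $i\in G$, and again $s^p\sim_w t^p$. Now apply Fact \ref{fact:basic}(ii).
\end{proof}

In particular, $C_{\{i,j\}}\varphi$ is always equivalent to $K_iK_jK_iK_j\varphi$. When a formula has few facts, only few sets $B$ matter, and a shorter word will do.

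\begin{lemma}\label{lem:short}
Let $f\ge1$, and let $\mathcal B,\mathcal B'$ be families of non-empty proper subsets of $G$ with $|\mathcal B|+|\mathcal B'|\le f$. There is a non-empty word $w\in G^*$ of length at most $2g-2+f$ such that $w$ is $B$-suitable for all $B\in\mathcal B$ and $w^R$ is $B$-suitable for all $B\in\mathcal B'$.
\end{lemma}
\begin{proof}
By symmetry, and by adding a set if both families are empty, we may assume $\mathcal B\ne\emptyset$.

Given $z\in G$ and $\mathcal F\in\{\mathcal B,\mathcal B'\}$, we build a word $v$ as follows. Put $x_1=z$. As long as some set in $\mathcal F$ is disjoint from $\{x_1,\dots,x_l\}$, choose $x_{l+1}$ from such a set. The process ends with some $x_m$, where $m-1$ is at most the number of sets in $\mathcal F$ that omit $z$. Let $\pi$ list $G\sm\{z\}$ without repetitions, beginning with $x_2\dots x_m$. Let $v$ be $\pi\,x_1\dots x_{m-1}$, followed by one \emph{closing letter} from $G\sm B$ for each $B\in\mathcal F$ that contains $z$. Then $|v|\le g-1+|\mathcal F|$.

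Suppose that $u$ contains all of $G\sm\{z\}$. We claim that $u\,z\,v$ is $B$-suitable for every $B\in\mathcal F$. If $z\in B$, use the displayed $z$ as the pivot and stop at the closing letter for $B$. Otherwise let $l\ge2$ be least with $x_l\in B$, and use the occurrence of $x_l$ in $\pi$ as the pivot. It is preceded by $u\,z$. It is followed by the rest of $\pi$ and by $x_1\dots x_{l-1}$, which together contain $G\sm\{x_l\}$ and end outside $B$.

For $\mathcal F=\mathcal B$ one letter can be saved. We arrange that some $B_0\in\mathcal B$ contains $z$ but not the last letter of $\pi$; the closing letter for $B_0$ can then be dropped. If $\mathcal B$ contains a singleton, let this be $B_0=\{z\}$. Otherwise take any $B_0\in\mathcal B$, $z\in B_0$ and $y\in G\sm B_0$. All sets in $\mathcal B$ now have at least two members, so $x_2,\dots,x_m$ can be chosen different from $y$, and $y$ can be put last in $\pi$.

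Let $v$ be this shortened word for $\mathcal B$, and let $v'$ be the word built for $\mathcal B'$ with the same $z$. Both contain $G\sm\{z\}$, so $w=(v')^R\,z\,v$ has the required properties. Its length is at most $(g-1+|\mathcal B'|)+1+(g-2+|\mathcal B|)\le 2g-2+f$.
\end{proof}

Recall that $D(g,f)=2g-2+\min(f,g)$.

\begin{theorem}\label{thm:depth}
For every hypergraph $H$, state $s$, and $\varphi\in\Lang$ with at most $f$ facts,
\[
 s\vDash_H C_G\varphi\quad\text{iff}\quad s\vDash_H E_G^{D(g,f)}\varphi .
\]
\end{theorem}
\begin{proof}
The implication $(\Rightarrow)$ is immediate. For $f\ge g$, the implication $(\Leftarrow)$ follows from Theorem \ref{thm:main}, applied to a thorough word of length $3g-2$.

So let $f<g$ and $s\nvDash_H C_G\varphi$. By \eqref{eq:inv} there is a state $t$ with $t[G]=s[G]$ and $t\nvDash_H\varphi$. By Fact \ref{fact:basic}(iii) we may assume $t^p=s^p$ for all $p\notin\Facts(\varphi)$. Consider each $p\in\Facts(\varphi)$. If a member of $G$ sees an event of $s^p$, put into $\mathcal B$ the set that Lemma \ref{lem:pivot} provides for $(s^p,t^p)$. Failing that, if a member of $G$ sees an event of $t^p$, put into $\mathcal B'$ the set it provides for $(t^p,s^p)$. All remaining facts satisfy $s^p\sim_i t^p$ for every $i\in G$.

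The word $w$ of Lemma \ref{lem:short} then satisfies $s^p\sim_w t^p$ for all $p$, so $s\sim_w t$. Padding $w$ to length $D(g,f)$ shows that $s\nvDash_H E_G^{D(g,f)}\varphi$.
\end{proof}

This gives the impossibility theorem of AWZ with a weaker hypothesis and a stronger conclusion. For $\varphi\in\Lang^+$, let $\varphi^\circ$ be the propositional formula obtained by erasing all knowledge operators.

\begin{corollary}\label{cor:imposs}
Let $\varphi\in\Lang^+$ have at most $f$ facts. Suppose that $s\vDash_H E_G^{D(g,f)}\varphi$, or that $s\vDash_H K_w\varphi$ for one thorough word $w$. Then $\varphi^\circ$ is true under the valuation that makes exactly the facts in $\Facts(s[G])$ true. In particular, $s$ contains a message $(\cdot,A,p)$ with $G\subseteq A$ and $p\in\Facts(\varphi)$.
\end{corollary}
\begin{proof}
Let $t$ be the union of the $s^p$ with $p\in\Facts(s[G])$. This is a state with $t[G]=s[G]$, and its true facts are those of $\Facts(s[G])$. By Theorems \ref{thm:main} and \ref{thm:depth}, $t\vDash_H\varphi$. Since what is known is true and $\varphi$ has no negation, induction on $\varphi$ gives $t\vDash_H\varphi^\circ$. Finally, $\varphi^\circ$ is false when all its facts are false.
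\end{proof}

If the hyperarcs are small, the size of the group drops out as well.

\begin{corollary}\label{cor:rank}
Suppose that each hyperarc contains at most $n$ members of $G$, where $1\le n<g$. If $\varphi\in\Lang$ and $E_G^{3n+1}\varphi$ holds in some state, then $\varphi$ holds in all states.
\end{corollary}
\begin{proof}
Take $G'\subseteq G$ with $n+1$ members. Then $s[G']=\emptyset$ for all states $s$. Apply Theorem \ref{thm:main} to $G'$ and a thorough word of length $3(n+1)-2$.
\end{proof}

For instance, with point-to-point communication no group of three or more players ever has mutual knowledge of depth $7$ of a positive formula.

\medskip
We next show that neither the words in Theorem \ref{thm:main} nor the depth in Theorem \ref{thm:depth} can be improved, even for the purposes of Corollary \ref{cor:imposs}.

\begin{theorem}\label{thm:sharp}
For every $G$ with $g\ge2$ there are an interaction structure with $N\supsetneq G$, distinct facts $p_x$ for $x\in G$, and a state $s$ with $s[G]=\emptyset$, such that:
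\begin{enumerate}[(i)]
\item if $w\in G^*$ is not thorough, then $s\vDash_H K_wp_x$ for some $x\in G$;
\item for every non-empty $X\subseteq G$, we have $s\vDash_H E_G^{D(g,|X|)-1}\bigvee_{x\in X}p_x$;
\item no positive formula is common knowledge among $G$ in $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Add to $G$ a player $a$, a player $o_x$ owning $p_x$ for each $x\in G$, and a player $b_{zy}$ for each ordered pair of distinct $z,y\in G$. The hyperarcs are
\begin{align*}
 R_x&=(G\sm\{x\})\cup\{o_x,a\},\\
 S_y&=(G\sm\{y\})\cup\{a\}\cup\{b_{zy}\mid z\in G\sm\{y\}\},\\
 T_{zy}&=(G\sm\{z\})\cup\{b_{zy}\}.
\end{align*}
Let $s$ consist of the events
\[
 p_x,\qquad (o_x,R_x,p_x),\qquad (a,S_y,p_x),\qquad (b_{zy},T_{zy},p_x)
\]
for all $x,y,z\in G$ with $z\ne y$. This is a state with $s[G]=\emptyset$, so (iii) holds by Corollary \ref{cor:imposs}.

\medskip\noindent
\emph{Claim.} If $w\in G^*$, $s\sim_w t$ and $p_x\notin t$, then $zyx$ is a subsequence of $w$ for all $y,z\in G$ with $z\ne y\ne x$.

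\medskip
Consider the following properties of a state:
\begin{itemize}
\item[(T)] it contains $(b_{zy},T_{zy},p_x)$ and no other message $(\cdot,T_{zy},p_x)$;
\item[(S)] it contains a message $(\cdot,S_y,p_x)$;
\item[(R)] it contains a message $(\cdot,R_x,p_x)$.
\end{itemize}
Property (T) implies (S). Indeed, $b_{zy}$ does not own $p_x$, so he sees a message about it from another sender, and his only hyperarcs are $T_{zy}$ and $S_y$. Property (S) implies (R), since an explanation starts with a message from $o_x$, whose only hyperarc is $R_x$. And (R) implies that the state contains $p_x$.

So $s$ has all three properties and $t$ has none. On a path for $w$ from $s$ to $t$, let $\tau_1\le\tau_2\le\tau_3$ be the positions at which (T), (S) and (R), respectively, first fail. The only member of $G$ outside $T_{zy}$ is $z$, so the letter at $\tau_1$ is $z$. Likewise the letters at $\tau_2$ and $\tau_3$ are $y$ and $x$. As $z\ne y\ne x$, we have $\tau_1<\tau_2<\tau_3$. This proves the claim, and (i) follows.

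For (ii), let $w\in G^*$ and $s\sim_w t$, where $t$ contains no $p_x$ with $x\in X$. We must show that $|w|\ge 2g-2+|X|$. Every $zy$ with $z\ne y$ is a subsequence of $w$: apply the claim to $zyx$ if there is an $x\in X\sm\{y\}$, and to $yzy$ if $X=\{y\}$. Hence the positions $h_1$ and $h_2$ from the proof of Lemma \ref{lem:thorough} exist. They satisfy $h_1\ge g$ and $h_2\ge h_1+g-1$. If $z$ and $y$ are their letters, no occurrence of the subsequence $zy$ ends before $h_2$. By the claim, every $x\in X\sm\{y\}$ therefore occurs after $h_2$. So $|w|\ge(2g-1)+(|X|-1)$.
\end{proof}

Together with Theorem \ref{thm:main}, this shows that for $w\in G^*$ the operator $K_w$ is equivalent to $C_G$ in all interaction structures if and only if $w$ is thorough. Taking $|X|=\min(f,g)$ shows that $D(g,f)$ is optimal for every $f\ge1$.

\medskip
The lower bound uses the players' knowledge of the routes that a fact can take. If the hypergraph is unknown, a sender may always have been informed privately, and this gives shorter paths.

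\begin{lemma}\label{lem:complete}
Let $H$ be complete, and let $w=i_1\dots i_k$ with $k\ge3$, $i_1\ne i_2$ and $i_{k-1}\ne i_k$. Suppose that $o(p)\notin\{i_1,i_k\}$ and that there is a player $d\notin\{i_1,i_2,i_{k-1},i_k\}$. Then $s\sim_w t$ for all $p$-states $s,t$ with $s[\Set(w)]=t[\Set(w)]$.
\end{lemma}
\begin{proof}
To each event in the symmetric difference of $s$ and $t$ assign a position whose letter does not see it. Let $q_\tau$ arise from $s$ by adding or removing the events with position at most $\tau$. Put $r_0=q_0=s$ and $r_k=q_k=t$. For $0<\tau<k$, let $r_\tau$ consist of $q_\tau$ and the following auxiliary events, where $o=o(p)$:
\begin{itemize}
\item the fact $p$, and $(o,\{o,j\},p)$ for all $j\in N\sm\{i_1,i_k\}$;
\item $(d,\{d,j\},p)$ for $j\in\{i_1,i_k\}$, unless $(j,\tau)$ is $(i_1,1)$ or $(i_k,k-1)$.
\end{itemize}
The auxiliary events that enter at position $1$ are not seen by $i_1$. The only one that can enter later is $(d,\{d,i_1\},p)$, at position $2$, and $i_2$ does not see it. The same holds symmetrically for leaving at positions $k$ and $k-1$. So $i_\tau$ sees the same events in $r_{\tau-1}$ and $r_\tau$.

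For $0<\tau<k$ the auxiliary events inform all players, except possibly $i_1$ when $\tau=1$ and $i_k$ when $\tau=k-1$. These two values of $\tau$ differ, since $k\ge3$. Suppose that $i_1$ sends a message in $r_1$. He sees it, so it belongs to $s$. As $i_1\ne o$, he sees in $s$ a message from another sender. That message is also in $r_1$, where its sender is informed. So $i_1$ is informed in $r_1$. The same argument, with $t$ for $s$, applies to $i_k$ in $r_{k-1}$. Hence every $r_\tau$ is a state.
\end{proof}

\begin{theorem}\label{thm:unknown}
Let $H$ be complete and $g\ge4$. Let $a\in G$, and let $u$ list $G\sm\{a\}$ without repetitions. For all $\varphi\in\Lang$ and all states $s$,
\[
 s\vDash_H C_G\varphi\quad\text{iff}\quad s\vDash_H K_{aua}\varphi\quad\text{iff}\quad s\vDash_H E_G^{g+1}\varphi .
\]
If every member of $G$ owns a fact, then $g+1$ cannot be replaced by $g$, even for positive $\varphi$.
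\end{theorem}
\begin{proof}
For the equivalences it suffices to show that $s\sim_{aua}t$ for all $p$-states with $s[G]=t[G]$.

\medskip\noindent
\emph{Case 1.} $o(p)\ne a$.

Apply Lemma \ref{lem:complete} to $aua$, taking for $d$ a letter of $u$ other than its first and last.

\medskip\noindent
\emph{Case 2.} $o(p)=a$.

We define a $p$-state $s'$ with $s\sim_a s'$ and $s'[G\sm\{a\}]=s[G]$. If no message of $s$ sent by $a$ is seen by another player, then all events of $s$ have audience $\{a\}$, and we take $s'=s$. Otherwise let $b\ne a$ see such a message. Let $s'$ consist of the events of $s$ seen by $a$ and the messages $(b,\{b,j\},p)$ for $j\in N\sm\{a\}$. All players are informed in $s'$, so it is a state, and $s\sim_a s'$. None of the added messages is seen by all of $G\sm\{a\}$, which has at least three members. So $s'[G\sm\{a\}]=s[G]$.

Define $t'$ from $t$ in the same way. Lemma \ref{lem:complete}, applied to $u$ with $d=a$, gives $s'\sim_u t'$. Hence $s\sim_{aua}t$.

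\medskip
For the lower bound, choose for each $z\in G$ a fact $p_z$ that he owns and a player $b_z\in G\sm\{z\}$. Let $s$ consist of all the events
\[
 p_z,\qquad (z,\{z,b_z\},p_z),\qquad (b_z,G\sm\{z\},p_z).
\]
On a path from $s$ with letters in $G$, the third event, and hence $p_z$, is present as long as the letter $z$ has not occurred. The step at the first occurrence of $z$ also keeps $p_z$, since $z$ sees it. In a word of length $g$, some $z$ does not occur before the last position. So $s\vDash_H E_G^g\bigvee_{z\in G}p_z$. But $s[G]=\emptyset$, so by Corollary \ref{cor:imposs} this disjunction is not common knowledge.
\end{proof}

Finally, one might hope to simplify condition (ii) of Theorem \ref{thm:main} for positive formulas by checking only the minimal states. That would rest on positive formulas being preserved when a state is enlarged. This is stated for forwarding as Lemma 4.9 of AWZ, but it does not hold, and none of our proofs uses it.

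\begin{example}
Let $H$ have the hyperarcs $\{o,a\},\{a,j\},\{i,j\},\{o,i\}$, where $o$ owns $p$. Put
\begin{align*}
 s&=\{p,\ (o,\{o,a\},p),\ (a,\{a,j\},p),\ (j,\{i,j\},p)\},\\
 t&=\{p,\ (o,\{o,i\},p),\ (i,\{i,j\},p),\ (j,\{i,j\},p)\}.
\end{align*}
In $s$, player $i$ has sent nothing, so he knows that $j$ was informed by $a$. Hence $s\vDash_H K_iK_ap$. However, $s\cup t\sim_i t\sim_a\emptyset$, so $s\cup t\nvDash_H K_iK_ap$.
\end{example}

\section{Conclusions and related work}\label{sec:related}

The table gives the least $k$ such that $E_G^k\varphi$ and $C_G\varphi$ are equivalent for all formulas and all interaction structures of each kind.
\begin{center}
\begin{tabular}{lll}
setting & depth & group size\\\hline
telling, hypergraph known or unknown & $g$ & $g\ge2$\\
forwarding, hypergraph unknown & $g+1$ & $g\ge4$\\
forwarding, hypergraph commonly known & $3g-2$ & $g\ge2$
\end{tabular}
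\end{center}

The closest earlier work is that of \citet{AWZ}, to whom the model and the impossibility theorem are due. Their theorem is in turn a version of the link between common knowledge and simultaneous events developed by \citet{HM} and \citet{FHMV}. Its proof for forwarding proceeds by repeated deletions. As the example in the introduction shows, deletions alone cannot give a bound in terms of the group size. AWZ also point out that formulas with negation can be common knowledge without any communication. Theorem \ref{thm:main} identifies these formulas: they are the ones true in all states that have no public message.

The closest result on depth that we know is due to \citet{AW}, for a model of gossip with sequences of two-party calls. They show that $C_{\{a,b\}}\varphi$ is equivalent to $K_{abab}\varphi$, provided that $\varphi$ has no negation and $a$ and $b$ have not called each other, and that $K_{aba}$ does not suffice (their Corollaries 17 and 18). They also show that three or more agents commonly know only valid formulas (their Theorem 7), which is the analogue of Corollary \ref{cor:rank} without a depth bound. Their argument for two agents reroutes calls in a way that one agent cannot notice, and this idea is a precursor of our relays. For $g=2$, Theorem \ref{thm:main} yields the same word, with no restriction on the formula or on the communication. The two models differ, however, and neither result implies the other.

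\citet{SA} characterize when a group commonly knows that an email was sent, in terms of the emails shared by the group. Condition (ii) of Theorem \ref{thm:main} is of the same kind. In their model a forward contains the original message, and so reveals the route taken. \citet{BZ} derives a necessary communication pattern for common knowledge from a single deeply nested formula, in systems with clocks and bounded delays. There the depth used grows with the elapsed time.

The idea of measuring a level of knowledge by the set of words $w$ for which $K_w\varphi$ holds, ordered by the subsequence relation, comes from \citet{PK}. The counting by first occurrences in Lemma \ref{lem:thorough} and Theorem \ref{thm:sharp} is standard in the study of words that contain all permutations as subsequences; see \citet{Newey}.

\section{Extensions}\label{sec:ext}

The following questions are not settled here.
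\begin{itemize}
\item The structure in Theorem \ref{thm:sharp} has players outside $G$. Our upper bounds also hold when $G=N$, but we do not know the optimal depth in that case.
\item For an unknown hypergraph and $g\in\{2,3\}$, Theorem \ref{thm:depth} gives an upper bound, but we have not determined the exact depth.
\item Relays rely on two features of the model: every member of a hyperarc may send on it, and states do not record the order of messages. It would be interesting to see what remains without them. In particular, we do not answer the question of \citet{AW} whether common knowledge always reduces to iterated knowledge in their gossip model.
\end{itemize}

\end{document}
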